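\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Posterior contraction rates for constrained deep Gaussian processes from the prior mass alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bachoc and Lagnoux bounded the posterior contraction rate of constrained deep Gaussian processes by means of a sum of concentration functions, one for each layer. For layers of Mat\'ern type, we show that this sum can be replaced by the concentration function of the composition itself, for all rates slower than an explicit threshold. The threshold does not depend on the widths, and it approaches the parametric rate as the layers become smoother. The result concerns the standard posterior in density estimation and classification, loses no logarithmic factor, and holds with or without constraints on the derivatives. For the prior of Bachoc and Lagnoux in density estimation, the new condition is also necessary for a polynomial rate in mean square. As applications, their prior attains the minimax rate for an unknown latent dimension, and a fixed prior without derivative constraints or hyperpriors attains the minimax rate over any given compact range of H\"older exponents.
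\end{abstract}

\section{Introduction}

A Gaussian process becomes a prior on densities after exponentiation and normalization, and a prior on binary regression functions after composition with a link. In both cases the posterior contracts at a rate determined by the mass that the prior gives to small neighborhoods of the truth \cite{VZ08}. This is a special property of Gaussian priors. In general one must also control the entropy of the prior \cite{GV17}, and a prior that charges all Kullback--Leibler neighborhoods of the truth can have an inconsistent posterior \cite{BSW99}. The entropy condition disappears if the likelihood is tempered \cite{Zh06,BPY19}, but this changes the procedure.

A deep Gaussian process \cite{DL13} is a composition $Z_H\circ\dots\circ Z_1$ of independent Gaussian layers. Bachoc and Lagnoux \cite{BL21} condition the layers to have bounded values and bounded derivatives. Their main theorem gives contraction at rate $\eps_n$ when $\Phi_{c,z_0}(\eps_n)\le n\eps_n^2$, where $\Phi_{c,z_0}$ adds up the costs of approximating each layer of a decomposition $z_0$ of the truth, uniformly on the whole domain of that layer. This can be far more than the cost of approximating the composition. A layer is only evaluated on the image of the preceding ones, which may have a small dimension, and the cheapest decomposition may depend on the accuracy. It is easy to use these observations in a lower bound on the prior mass. They do not reduce the entropy of the prior, which is where the difficulty lies.

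In this article we show that, for layers of Mat\'ern type, the prior mass of the composition is nevertheless sufficient (Theorems \ref{th:density} and \ref{th:classif}). For example, take the prior of \cite{BL21} with input dimension $d$, hidden width $D$, any depth, and Mat\'ern layers of smoothness $\alpha>\max(1,d/2)$. The theorem of \cite{BL21} can only apply when $n\eps_n^2\gtrsim n^{D/(2\alpha+D)}$. Ours applies as soon as the $\eps_n$-neighborhood of the truth has prior mass $e^{-O(n\eps_n^2)}$ and
\[
n\eps_n^2\ge n^{d/(\alpha(2\alpha-d))}.
\]
In this range, the prior mass condition is also necessary for a polynomial rate in mean square (Theorem \ref{th:iff}). With a threshold that depends on the depth, the derivative constraints can be dropped. Our general statement allows arbitrary Gaussian layers and contains \cite[Theorem 3.1]{BL21}.

The proof rests on a covering of the prior with a \emph{relative} error. We construct $e^{O(n\eps_n^2)}$ functions such that, with overwhelming prior probability, a draw that is not already close to the truth is much closer to one of them than to the truth. The reason is that a layer whose fine details have a large effect on the output also has many independent fluctuations that push the output away from any fixed function. We use the adaptive dyadic partitions of Birman and Solomyak \cite{BS67}, and successive conditioning as in the study by Lifshits, Linde and Shi \cite{LLS06} of small deviations in $L^q$ of an arbitrary measure. Because the output is a nonlinear function of a hidden layer, we need estimates for polynomials of a Gaussian process that are uniform in the measure and in the coefficients. These are the main new ingredient.

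Several works on deep Gaussian priors are close to ours. Finocchio and Schmidt-Hieber \cite{FS23} obtain adaptive rates in regression, minimax up to logarithms over compositional classes. They use a model selection prior and condition the layers on sets that depend on $n$. Abraham and Deo \cite{AD23} treat inverse problems with rescaled and conditioned layers. Castillo and Randrianarisoa \cite{CR24} need no derivative constraints. They put hyperpriors on the lengthscales of squared exponential layers, and obtain adaptive rates up to logarithms for tempered posteriors, or for the standard posterior coupled with a suitable prior on the noise variance. These works cover more compositional structures than our examples do, by designing the prior for that purpose. We are not aware of an earlier characterization of the rate of the standard posterior of a deep Gaussian process. For Gaussian priors with a hyperparameter, small ball probabilities determine which hyperparameters the posterior selects \cite{RS17}, which is similar in spirit.

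Section \ref{sec:setting} describes the priors and Section \ref{sec:main} states the general results. Section \ref{sec:ex} gives two applications. Appendix \ref{app:one} contains the estimates for a single Gaussian process, and Appendix \ref{app:proofs} the proofs of the statements of the main text.

\section{Setting and notation}\label{sec:setting}

We write $I_D=[-1,1]^D$ and $|\cdot|$ for the maximum norm on $\R^D$. Cubes have sides parallel to the axes, and $\ell(Q)$ is the side length of $Q$. The notation $a\lesssim b$ means $a\le Cb$. Constants may change from line to line and never depend on $n$.

\subsection{Deep Gaussian priors}

Fix $H\ge2$ and dimensions $d_1=d,d_2,\dots,d_H$, $d_{H+1}=1$. The layer $Z_h=(Z_{h,1},\dots,Z_{h,d_{h+1}})$ consists of centered Gaussian processes on $I_{d_h}$. All these processes are independent and have continuous paths, which are continuously differentiable if $h\ge2$. Fix a possibly empty set $\K\subset\{2,\dots,H\}$ and constants $K_{h,i,j}>0$. Let $\mathcal E$ be the event that, for all $i$ and $j$,
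\begin{equation}\label{eq:constraints}
\norm{Z_{h,i}}_\infty\le1\quad(h<H),\qquad \norm{\partial_jZ_{h,i}}_\infty\le K_{h,i,j}\quad(h\in\K).
\end{equation}
A centered Gaussian measure on a separable Banach space charges every neighborhood of zero, so $\P(\mathcal E)>0$. The prior $\Pi$ is the law of $f=Z_H\circ\dots\circ Z_1$ given $\mathcal E$. It does not depend on $n$. The prior of \cite{BL21} is the case $\K=\{2,\dots,H\}$.

\subsection{Regular layers}

Let $Z$ be a continuous centered Gaussian process on $I_D$, with reproducing kernel Hilbert space (RKHS) $\HH$. Given a degree $q$, let $E_Q(z)$ be the uniform distance on $Q$ from $z$ to the polynomials of degree at most $q$.

\begin{definition}
For $\alpha>0$, the process $Z$ is \emph{$\alpha$-regular} if the following hold for some $q$ and $C$.
\begin{itemize}
\item[(S$_\alpha$)] $\E[E_Q(Z)]\le C\ell(Q)^\alpha$ for every cube $Q\subset I_D$.
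\item[(N$_\alpha$)] For $y\in I_D$ and $0<\rho\le1$, there is $\varphi\in\HH$ with $\norm{\varphi}_\HH\le C\rho^{-\alpha}$, such that $\varphi(x)=1$ if $|x-y|\le\rho$ and $\varphi(x)=0$ if $|x-y|\ge2\rho$.
\end{itemize}
\end{definition}

The first condition expresses smoothness, and the second is a form of local nondeterminism. The Mat\'ern process of smoothness $\alpha$ is the stationary process with spectral density $(1+\norm{\lambda}_2^2)^{-\alpha-D/2}$. Its RKHS is the Sobolev space $H^{\alpha+D/2}(I_D)$, with an equivalent norm \cite{VZ11}.

\begin{lemma}\label{lem:matern}
If $\HH=H^{\alpha+D/2}(I_D)$ with equivalent norms, then $Z$ is $\alpha$-regular.
\end{lemma}

This also covers the integrated Brownian motions of \cite[Section 4.1]{BL21}. For each $h\ge2$ we fix $\alpha_h\ge1$ such that the components of $Z_h$ satisfy (S$_{\alpha_h}$). This is no restriction, since $\alpha_h=1$ is always possible for continuously differentiable paths. We fix $\alpha_1>0$ in the same way if there is such a number. Layer $h$ is called \emph{regular} if its components are $\alpha_h$-regular.

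\subsection{Admissible rates}

Given a sequence $\eps=\eps_n$, write $m=m_n=n\eps_n^2$ and set
\[
L_h=\begin{cases}1&\text{if }h\in\K,\\ m^{1/(2\alpha_h)}&\text{if }h\notin\K,\ h<H,\\ m^{1/2}&\text{if }h=H\notin\K,\end{cases}
\qquad \Lambda_h=L_{h+1}\cdots L_H,\qquad\theta_h=\frac{\eps}{\Lambda_h}.
\]
Empty products equal $1$, and we put $L_1=\infty$ unless $\alpha_1>1$. The number $L_h$ will bound the Lipschitz constant of $Z_h$, so that $\theta_h$ is the accuracy on $Z_h$ that guarantees accuracy $\eps$ on $f$. For $s>0$, define
\[
\sigma_H=n^{-s},\qquad \sigma_{h-1}=\min\big\{\sigma_h/L_h,\ (\sqrt n\,\Lambda_h)^{-1/\alpha_h}\big\},\qquad\delta_h=\max(\sigma_h,\theta_h).
\]
At scale $\delta_h$, which can be much larger than $\theta_h$, the layers above $h$ will be close to a polynomial. Finally, let
\[
N_h=\min\big\{\delta_h^{-d_h/\alpha_h},\ (L_1\cdots L_{h-1})^d\,\delta_h^{-d/\alpha_h}\big\}.
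\]

\begin{definition}\label{def:adm}
A positive sequence $\eps_n\to0$ with $m_n\gtrsim\log n$ is \emph{admissible} if, for some $s>0$, each layer $h$ satisfies one of the following:
\begin{itemize}
\item[(a)] $-\log\P(\norm{Z_{h,i}}_\infty\le\theta_h)\lesssim m_n$ for all $i$;
\item[(b)] layer $h$ is regular and $N_h\lesssim m_n$.
\end{itemize}
\end{definition}

Admissibility does not involve the truth. The next criterion does not involve the widths either. Put $\kappa=1$ if $\K=\{2,\dots,H\}$, and $\kappa=H-1$ otherwise.

\begin{proposition}\label{prop:adm}
Assume that all layers are regular, with $\alpha_h\ge\alpha>\max(1,\kappa d/2)$. Then every sequence $\eps_n\to0$ such that $n\eps_n^2\ge n^{d/(\alpha(2\alpha-\kappa d))}$ is admissible.
\end{proposition}

\section{Contraction in density estimation and classification}\label{sec:main}

\subsection{Density estimation}

Let $X_1,\dots,X_n$ be independent with density $p_0$ on $I_d$, and let $p_f=e^f/\int_{I_d}e^f$. We write $\Pi_n$ for the posterior distribution of $f$ and $\E_0$ for the expectation over the data. Put
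\[
\Hel^2(p_0,p)=\int(\sqrt{p_0}-\sqrt p)^2,\qquad\chi^2(p_0,p)=\int\frac{(p_0-p)^2}{p}.
\]
The concentration function of the composition is
\begin{equation}\label{eq:psi}
\psi_{p_0}(\eps)=-\log\Pi\big(f:\chi(p_0,p_f)\le\eps\big).
\end{equation}
When $\norm{f-f_0}_\infty\le1$, we have $\chi(p_{f_0},p_f)\lesssim\norm{f-f_0}_\infty$. Hence a lower bound on the mass of uniform balls gives an upper bound on $\psi_{p_{f_0}}$.

\begin{theorem}\label{th:density}
Let $(\eps_n)$ be admissible and let $A\ge1$. There are constants $M,C,n_0$ such that, for $n\ge n_0$ and every density $p_0$ with $\psi_{p_0}(A\eps_n)\le An\eps_n^2$,
\[
\E_0\,\Pi_n\big(\Hel(p_0,p_f)>M\eps_n\big)\le Ce^{-n\eps_n^2}.
\]
\end{theorem}

Let us compare this with \cite[Theorem 3.1]{BL21}. There $\K=\{2,\dots,H\}$, so $\theta_h=\eps_n$. The function $\Phi_{c,z_0}(\eps)$ dominates each $-\log\P(\norm{Z_{h,i}}_\infty\le\eps)$. Their hypothesis $\Phi_{c,z_0}(\eps_n)\le n\eps_n^2$ therefore gives (a) for every layer. Unless all the processes vanish, it also gives $n\eps_n^2\gtrsim\log(1/\eps_n)$, and hence $m_n\gtrsim\log n$. Moreover, they prove that $\Pi(\norm{f-f_0}_\infty\le C\eps_n)\ge e^{-n\eps_n^2}$ under their assumptions \cite[Theorems B.2, B.3 and Lemma C.7]{BL21}. So their theorem is the special case of Theorem \ref{th:density} in which (b) is never used.

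The gain comes from (b). If layer $h$ is regular, then by (N$_{\alpha_h}$) the value of $Z_{h,i}$ at a point of a grid of mesh $2\rho$ has conditional variance $\gtrsim\rho^{2\alpha_h}$ given its values at the other points. Taking $\rho^{\alpha_h}$ to be a large multiple of $\eps$ shows that $\Phi_{c,z_0}(\eps)\gtrsim\eps^{-d_h/\alpha_h}$. Whatever the truth and its decomposition, the hypothesis of \cite{BL21} thus forces
\begin{equation}\label{eq:barrier}
\eps_n\gtrsim n^{-\alpha_h/(2\alpha_h+d_h)}.
\end{equation}
Theorem \ref{th:density} is not subject to this bound. The next result shows that its prior mass condition cannot be weakened for polynomial rates.

\begin{theorem}\label{th:iff}
Assume that $H\in\K$ and that $p_0$ is bounded. Let $\gamma\in(0,1/2)$ be such that $(n^{-\gamma})$ is admissible. Then
\[
\E_0\int\Hel^2(p_0,p_f)\,d\Pi_n(f)=O(n^{-2\gamma})\quad\text{as }n\to\infty
\]
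if and only if $\psi_{p_0}(\eps)=O(\eps^{2-1/\gamma})$ as $\eps\to0$.
\end{theorem}

\subsection{Classification}

Now the observations are $n$ independent copies of $(X,Y)$, where $X$ has an arbitrary law $\mu$ on $I_d$, $Y\in\{0,1\}$ and $\P(Y=1\mid X)=r_0(X)$. Let $\Psi:\R\to(0,1)$ have bounded derivatives of all orders, as the logistic and probit links do. The prior on $r_0$ is the law of $\Psi\circ f$. Let $p_0$ and $p_f$ be the densities of $(X,Y)$ under $r_0$ and $\Psi\circ f$, with respect to the product of $\mu$ and the counting measure. Define $\psi_{p_0}$ by \eqref{eq:psi}. If $r_0=\Psi\circ f_0$ and $\norm{f-f_0}_\infty\le1$, then again $\chi(p_0,p_f)\lesssim\norm{f-f_0}_\infty$, with a constant depending on a bound for $\norm{f_0}_\infty$.

\begin{theorem}\label{th:classif}
Let $(\eps_n)$ be admissible and let $A\ge1$. There are constants $M,C,n_0$ such that, for $n\ge n_0$ and every $(\mu,r_0)$ with $\psi_{p_0}(A\eps_n)\le An\eps_n^2$,
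\[
\E_0\,\Pi_n\big(\norm{\Psi\circ f-r_0}_{L^2(\mu)}>M\eps_n\big)\le Ce^{-n\eps_n^2}.
\]
\end{theorem}

\section{Examples of rates for Mat\'ern layers}\label{sec:ex}

In this section the components of $Z_h$ are Mat\'ern processes of smoothness $\alpha_h$, and $C^\beta$ is the H\"older space of order $\beta$. We say that the posterior contracts at rate $\eps_n$ on a class $\mathcal F$ if the conclusions of Theorems \ref{th:density} and \ref{th:classif} hold for $p_0=p_{f_0}$, uniformly over $f_0\in\mathcal F$.

\subsection{Unknown latent dimension}

Let $\mathcal F_k(R)$ be the class of functions $g\circ v$, where $v:I_d\to[-1/2,1/2]^k$ has components of $C^{\alpha_1}$ norm at most $R$, and $g:I_k\to\R$ has $C^\beta$ norm at most $R$.

\begin{theorem}\label{th:latent}
Let $\alpha_1\ge\beta>1$ and $\alpha_2=\dots=\alpha_H=\beta$. Assume either that $H=2$ and $\K=\{2\}$, or that $2\beta\ge(\kappa+2)d+1$. Let $R>0$, and let the constants $K_{h,i,j}$, $h\in\K$, be large enough. Then, for every $k\le\min(d_1,\dots,d_H)$, the posterior contracts on $\mathcal F_k(R)$ at rate
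\[
\eps_n=\max\big\{n^{-\beta/(2\beta+k)},\ n^{-\alpha_1/(2\alpha_1+d)}\big\}.
\]
\end{theorem}

For large $R$, the class contains a ball of $C^\beta(I_k)$ and a ball of $C^{\alpha_1}(I_d)$. By the classical lower bounds for these balls \cite{YB99}, the rate is minimax in density estimation, and in logistic classification with uniform design.

If $\alpha_1\ge\beta d$, one prior attains $n^{-\beta/(2\beta+k)}$ for all these $k$ at once, although it has no mechanism for selecting variables. By \eqref{eq:barrier}, the theorem of \cite{BL21} gives at best $n^{-\beta/(2\beta+D)}$ for the same prior, where $D=\max_{h\ge2}d_h$. For instance, with $H=2$, $d=d_2=10$, $\alpha_1=20$, $\beta=2$ and $k=1$, the rate improves from $n^{-1/7}$ to $n^{-2/5}$.

If $\alpha_1=\beta$, we get the rate $n^{-\beta/(2\beta+d)}$ on balls of $C^\beta(I_d)$, for arbitrary widths, with or without derivative constraints. With the constraints, this rate is stated in \cite[Theorem 4.3]{BL21}. The argument there uses the small ball exponent $d/\alpha_h$ for layer $h$, which is valid only when $d_h\le d$.

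\subsection{Unknown smoothness}

Multiplying a Gaussian prior by a random factor is a known way of adapting to smoothness \cite{SVZ13}. Once the derivative constraints are removed, the upper layers can supply this factor.

\begin{theorem}\label{th:adapt}
Let $\K=\emptyset$, $d_2=\dots=d_H=1$, $\alpha_1=\alpha$ and $\alpha_2=\dots=\alpha_H=\alpha'\ge1+2\alpha/d$. Assume that
\[
\beta_-=\alpha-\frac d2-\frac{(H-2)d}{2\alpha'}>0.
\]
Then, for every $\beta\in[\beta_-,\alpha]$, the posterior contracts on every ball of $C^\beta(I_d)$ at the minimax rate $n^{-\beta/(2\beta+d)}$.
\end{theorem}

Any range $[\beta_0,\beta_1]\subset(0,\infty)$ can be covered. Take $\alpha>\max(\beta_1,d/2)$, then $\alpha'\ge\max(1+2\alpha/d,\,d/(2\beta_0))$, and then the largest $H$ for which $\beta_->0$. For comparison, the rate in \cite[Theorem 4.3]{BL21} is $n^{-\beta/(2\alpha+d)}$, which is minimax only for $\beta=\alpha$.

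\section{Conclusion}

Above an explicit threshold, a deep Gaussian process with regular layers behaves like a Gaussian prior, in that a prior mass bound suffices for posterior contraction. The two examples address the directions proposed at the end of \cite{BL21}, namely compositional classes and adaptation to smoothness, with no logarithmic loss. We have kept the constraints on the values of the hidden layers, and we do not claim that the threshold of Proposition \ref{prop:adm} is optimal. Squared exponential layers do not satisfy (N$_\alpha$), so they are covered only through condition (a).

\appendix

\section{Intermediate results for a single Gaussian process}\label{app:one}

\subsection{Gaussian inequalities}

Let $Z$ be a centered Gaussian element of a separable Banach space, and let $\HH_1$ be the unit ball of its RKHS. Let $S,S'$ be closed symmetric convex sets. We use the following facts.
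\begin{itemize}
\item[(G1)] $\P(Z-z\in S)\le\P(Z\in S)$ for all $z$, and $\P(Z-z\in S)\ge e^{-\norm z_\HH^2/2}\P(Z\in S)$ for $z\in\HH$.
\item[(G2)] $\P(Z\in S\cap S')\ge\P(Z\in S)\P(Z\in S')$.
\item[(G3)] Let $t\ge1$. If $\P(Z\in S)\ge e^{-t}$, then $\P(Z\notin S+\sqrt{8t}\,\HH_1)\le e^{-t}$. For a continuous seminorm $N$, we have $\P(N(Z)>C\sqrt t\,\E N(Z))\le e^{-t}$ with a universal $C$.
\end{itemize}
Here (G1) and (G3) follow from the inequalities of Anderson and Borell and the Cameron--Martin formula \cite[Chapter 11]{GV17}, and (G2) is Royen's theorem \cite{Ro14}. The next lemma is the covering argument of \cite[Theorem 2.1]{VZ08}.

\begin{lemma}\label{lem:cover}
If $t\ge1$ and $\P(\norm Z\le r)\ge e^{-t}$, there is a set of at most $e^{5t}$ points that is within distance $3r$ of $Z$ with probability at least $1-e^{-t}$.
\end{lemma}

\begin{proof}
Take a maximal subset of $\sqrt{8t}\,\HH_1$ with mutual distances larger than $2r$. The balls of radius $r$ around its points are disjoint, and each has probability at least $e^{-5t}$ by (G1). Now apply (G3).
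\end{proof}

\subsection{Approximation along dyadic trees}

In the rest of this appendix, $Z$ is $\alpha$-regular on $I_D$ and $m\ge1$ is any real number. Dyadic cubes are obtained from $I_D$ by repeated bisection, with boundaries assigned so that the $2^D$ children of a cube partition it. A \emph{tree} is a nonempty finite family of dyadic cubes that contains the ancestors of its members. Listing the children of each member in breadth-first order shows that there are at most $2^{2^Dm}$ trees with at most $m$ cubes. Define
\[
e_\T(y)=\min\{\ell(Q)^\alpha:y\in Q\in\T\}.
\]
Then $e_{\T\cup\T'}=\min(e_\T,e_{\T'})$. Let $\T^J$ be obtained by adding $J$ generations of descendants to every cube of $\T$. It satisfies
\begin{equation}\label{eq:refine}
|\T^J|\le2^{D(J+1)}|\T|,\qquad e_{\T^J}\le2^{-J\alpha}e_\T.
\end{equation}

\begin{lemma}\label{lem:code}
There are sets $\mathcal C_m$ of continuous functions, with $\log|\mathcal C_m|\le Cm$, such that the following holds with probability at least $1-e^{-m}$. For every tree with $|\T|\le m$, some $z\in\mathcal C_m$ satisfies $|Z-z|\le e_\T$ on $I_D$.
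\end{lemma}

\begin{proof}
Fix $\T$ with $|\T|\le m$, and let $\norm z_\T=\sup|z|/e_\T$. Consider
\[
S=\{z:\norm z_\infty\le C_0,\ E_Q(z)\le C_0\ell(Q)^\alpha\text{ for all }Q\in\T\}.
\]
For a large constant $C_0$, condition (S$_\alpha$), Markov's inequality and (G2) give $\P(Z\in S)\ge2^{-m-1}$.

We cover $S$ by the classical coding of Kolmogorov and Tikhomirov. To $z\in S$ we attach polynomials $\pi_Q$, $Q\in\T$, with $|z-\pi_Q|\le2C_0\ell(Q)^\alpha$ on $Q$, starting from the root. The best approximation of $z$ on $Q$ is within $(1+2^{1+\alpha})C_0\ell(Q)^\alpha$, uniformly on $Q$, of the polynomial attached to the parent (of zero, for the root). The space of polynomials has fixed dimension, so $\pi_Q$ can be chosen from a list of bounded size determined by the parent's polynomial. There are thus at most $C^m$ families $(\pi_Q)$. Two functions with the same family are within $4C_0$ in the norm $\norm\cdot_\T$. Hence some ball of radius $4C_0$ has probability at least $e^{-Cm}$, and by (G1) so does the centered ball.

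Apply Lemma \ref{lem:cover} in the norm $\norm\cdot_\T$, with $t$ a large multiple of $m$, and take the union over all trees. This proves the lemma with $12C_0e_\T$ in place of $e_\T$. To remove the factor, replace $m$ by $2^{D(J+1)}m$ and use \eqref{eq:refine} with a fixed large $J$.
\end{proof}

\subsection{Approximation with a relative error}

Let $\mu$ be a finite measure on $I_d$, write $\norm\cdot_2$ for the norm of $L^2(\mu)$, and let $T:I_d\to I_D$ be measurable. For a function $F(x,u)$, put $F[z](x)=F(x,z(T(x)))$. A \emph{polynomial of degree at most $q$} will here be a function $P(x,u)=\sum_{j\le q}b_j(x)u^j$ with $b_j\in L^2(\mu)$. In the next three lemmas, $\eta\in(0,1]$, and the constants depend only on $\eta$, $q$ and the law of $Z$. In particular they do not depend on $\mu$, $T$, $P$ or $F$.

\begin{lemma}\label{lem:anti}
Let $q\ge1$. For every $P$ there is a deterministic tree with $|\T|\le Cm$ such that, with probability at least $1-e^{-m}$,
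\[
\norm{b_q\,(e_\T\circ T)^q}_2\le\eta\norm{P[Z]}_2.
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the image of $b_q^2\,d\mu$ under $T$. We may assume $\nu\ne0$. Put $a=2\alpha q$, and give each dyadic cube the weight $\nu(Q)\ell(Q)^a$. Infinitely many cubes have positive weight, and finitely many exceed any positive level. A cube of positive weight is strictly lighter than its parent. For an integer $N$ to be chosen, the $N$ heaviest cubes therefore form a tree $\T_0$, however ties are broken. Let $\tau>0$ be the smallest weight in $\T_0$.

The cubes outside $\T_0$ whose parent is in $\T_0$ partition $I_D$. There are at most $2^DN$ of them, each of weight at most $\tau$. By \eqref{eq:refine},
\begin{equation}\label{eq:upper}
\int e_{\T_0^J}^{2q}\,d\nu\le2^{D+a-Ja}N\tau.
\end{equation}
We now show that $\norm{P[Z]}_2^2\gtrsim N\tau$ with high probability.

\emph{Selection of separated cubes.} Go through $\T_0$ in order of nondecreasing side. Keep a cube $Q$ if its center is at distance at least $4\ell(Q)$ from the centers of all cubes kept before. This gives cubes $Q_1,\dots,Q_k$, with centers $y_i$ and sides $\ell_1\le\dots\le\ell_k$. Set $r_1=8$ and $r_i=\min_{j<i}|y_i-y_j|$ for $i\ge2$, so that $4\ell_i\le r_i\le8$.

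Every cube of $\T_0$ of side $\ell$ lies in the union of the balls $B(y_i,5\ell)$ over those $i$ with $\ell_i\le\ell$. Add these balls in order. The $i$-th one increases the volume of the union by at most $C\ell^D\min(1,r_i/\ell)$, because for $i\ge2$ it is a translate of an earlier ball by a vector of norm $r_i$. Divide by $\ell^D$ and sum over the dyadic values of $\ell$ to get
\begin{equation}\label{eq:count}
N\le C\sum_{i=1}^k\sum_{\ell\ge\ell_i}\min(1,r_i/\ell)\le C\sum_{i=1}^k\log(r_i/\ell_i).
\end{equation}

\emph{Successive conditioning.} Let $\varphi_i$ be given by (N$_\alpha$) at $y_i$ with $\rho=r_i/8$. It equals $1$ on $Q_i$. It vanishes on $Q_j$ for $j<i$, since $Q_j$ is at distance at least $r_i-\ell_j/2\ge7r_i/8$ from $y_i$. In particular the $Q_i$ are disjoint, and
\[
\norm{P[Z]}_2^2\ge\sum_iS_i,\qquad\text{where }S_i=\int_{T^{-1}(Q_i)}P[Z]^2\,d\mu.
\]
Fix $i$ and write $Z=Z'+\xi\varphi_i/\norm{\varphi_i}_\HH$, with $\xi$ standard normal and independent of $Z'$. The variables $S_1,\dots,S_{i-1}$ are functions of $Z'$. Given $Z'$, the variable $S_i$ is a polynomial in $\xi$ of degree $2q$, with leading coefficient
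\[
\lambda_i=\nu(Q_i)\norm{\varphi_i}_\HH^{-2q}\ge c\,\nu(Q_i)r_i^a\ge c\,\tau(r_i/\ell_i)^a.
\]
If $S_i\le t$, then $\xi$ is within $(t/\lambda_i)^{1/(2q)}$ of one of the $2q$ complex roots of this polynomial. Hence $\P(S_i\le t\mid Z')\le2q(t/\lambda_i)^{1/(2q)}$. For a large constant $B$, it follows that
\[
\E[e^{-BS_i/\tau}\mid Z']=\int_0^\infty e^{-v}\,\P(S_i\le v\tau/B\mid Z')\,dv\le CB^{-1/(2q)}(\ell_i/r_i)^\alpha\le(\ell_i/r_i)^\alpha.
\]
Use this for $i=k,k-1,\dots,1$, and then \eqref{eq:count}. For some $c_1>0$ we obtain
\[
\E\exp\big(-B\norm{P[Z]}_2^2/\tau\big)\le\prod_i(\ell_i/r_i)^\alpha\le e^{-2c_1N}.
\]
So $\norm{P[Z]}_2^2\ge c_1N\tau/B$ with probability at least $1-e^{-c_1N}$. Take $N=\lceil m/c_1\rceil$ and $\T=\T_0^J$, where $2^{D+a-Ja}\le\eta^2c_1/B$, and compare with \eqref{eq:upper}.
\end{proof}

\begin{lemma}\label{lem:poly}
For every $P$ of degree at most $q$, the following holds with probability at least $1-e^{-m}$. There is a tree with $|\T|\le Cm$, which may depend on $Z$, such that every continuous $z$ with $|z-Z|\le e_\T$ satisfies
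\[
\norm{P[z]-P[Z]}_2\le\eta\norm{P[Z]}_2.
\]
\end{lemma}

\begin{proof}
We argue by induction on $q$, the case $q=0$ being trivial. Apply Lemma \ref{lem:anti} with $m+2$ and $\eta'=2^{-q-2}\eta$. It gives a tree $\T_1$. Let $m_1=\max(|\T_1|,m+2)$. For each $w\in\mathcal C_{m_1}$, the polynomial
\[
P_w(x,u)=P(x,u)-b_q(x)\big(u-w(T(x))\big)^q
\]
is deterministic and has degree at most $q-1$. Apply the induction hypothesis to each $P_w$, with $\eta/4$ and $m+2+\log|\mathcal C_{m_1}|$. Outside an event of probability $3e^{-m-2}\le e^{-m}$, all these conclusions hold, together with those of Lemma \ref{lem:anti} and of Lemma \ref{lem:code} for $m_1$.

Choose $w$ with $|Z-w|\le e_{\T_1}$. Then $\norm{P_w[Z]}_2\le(1+\eta')\norm{P[Z]}_2$. Let $\T_2$ be the tree obtained for $P_w$, and let $\T=\T_1\cup\T_2$. If $|z-Z|\le e_\T$, then $|z-w|\le2e_{\T_1}$, and so
\[
\norm{P[z]-P[Z]}_2\le\frac\eta4\norm{P_w[Z]}_2+(2^q+1)\norm{b_q(e_{\T_1}\circ T)^q}_2\le\eta\norm{P[Z]}_2.\qedhere
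\]
\end{proof}

We now pass to functions that are only locally close to polynomials. Let $U$ be $[-1,1]$ or $\R$, and let $0<\delta\le1$. Let $F:I_d\times U\to\R$ be measurable in $x$ and continuous in $u$, with $\sup_{|u|\le R}|F(\cdot,u)|\in L^2(\mu)$ for all $R$. Fix $q\ge1$, and let $\omega(x,u)$ be the uniform distance on $U\cap[u-3\delta,u+3\delta]$ from $F(x,\cdot)$ to the polynomials of degree at most $q$.

\begin{lemma}\label{lem:local}
There is a set $\mathcal D_m$ of continuous functions from $I_D$ to $U$, with $\log|\mathcal D_m|\le Cm$, which does not depend on $\mu,T,F,\delta$ and has the following property. Suppose that $e_{\T_0}\circ T\le\delta$ for some tree with $|\T_0|\le m$. Then, outside an event of probability $e^{-m}$, if $Z$ takes its values in $U$, some $z\in\mathcal D_m$ satisfies $|z-Z|\circ T\le\delta$ and
\[
\norm{F[z]-F[Z]}_2\le\eta\norm{F[Z]}_2+C\norm{\omega[Z]}_2.
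\]
\end{lemma}

\begin{proof}
Project the values of all functions in Lemma \ref{lem:code} onto $U$. This does not increase their pointwise distance to a $U$-valued path. For $w\in\mathcal C_{m+2}$, let $P_w(x,\cdot)$ interpolate $F(x,\cdot)$ at $q+1$ equally spaced nodes spanning the interval
\[
J_w(x)=U\cap[w(T(x))-2\delta,\,w(T(x))+2\delta].
\]
Its coefficients belong to $L^2(\mu)$. Apply Lemma \ref{lem:poly} to each $P_w$ with $m+2+\log|\mathcal C_{m+2}|$. The resulting trees have at most $m_1\le Cm$ cubes. Set $\mathcal D_m=\mathcal C_{m+2+m_1}$. The total exceptional probability is at most $3e^{-m-2}$.

Choose $w$ with $|Z-w|\le e_{\T_0}$, let $\T$ be the tree obtained for $P_w$, and choose $z\in\mathcal D_m$ with $|Z-z|\le e_{\T_0\cup\T}$. The interval $J_w(x)$ contains $z(T(x))$ and $Z(T(x))$, and lies within $3\delta$ of the latter. The uniform norm of the interpolation operator depends only on $q$, so $|F(x,\cdot)-P_w(x,\cdot)|\le C\omega[Z](x)$ on $J_w(x)$. The claim now follows from $\norm{P_w[z]-P_w[Z]}_2\le\eta\norm{P_w[Z]}_2$ and the triangle inequality.
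\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proofs of Lemma \ref{lem:matern} and Proposition \ref{prop:adm}}

\begin{proof}[Proof of Lemma \ref{lem:matern}]
For a fixed smooth bump $\varphi$, the norm of $\varphi((\cdot-y)/\rho)$ in $H^{\alpha+D/2}(\R^D)$ is $O(\rho^{-\alpha})$. This gives (N$_\alpha$).

For (S$_\alpha$), first let $Z$ be a Mat\'ern process and $Q=y+[0,\ell]^D$. The process $\ell^{-\alpha}Z(y+\ell t)$, $t\in[0,1]^D$, has spectral density $(\ell^2+\norm\lambda_2^2)^{-\alpha-D/2}\le\norm\lambda_2^{-2\alpha-D}$. Split it into its parts with frequencies $\norm\lambda_2>1$ and $\norm\lambda_2\le1$, and take $q+1>\alpha$. Consider the first part, and the derivatives of order $q+1$ of the second. Their spectral measures have total mass and moment of order $\min(\alpha,1)$ bounded uniformly in $\ell$. By Dudley's entropy bound, their expected uniform norms are uniformly bounded. Subtracting the Taylor polynomial of the second part proves (S$_\alpha$).

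In general, let $Y$ be the Mat\'ern process. The inclusion of the RKHSs implies that $C^2\mathrm{Cov}_Y-\mathrm{Cov}_Z$ is a covariance for some $C$. So $CY$ has the law of $Z$ plus an independent centered process, and Jensen's inequality gives $\E[E_Q(Z)]\le C\,\E[E_Q(Y)]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:adm}]
Take $s\le1/(2\alpha)$ so small that $N_H\le n^{sd_H/\alpha}\le m$. A descending induction gives $\sigma_h\ge n^{-1/(2\alpha)}/\Lambda_h$. Hence, for $h<H$,
\[
N_h\le n^{d/(2\alpha^2)}(L_1\cdots L_{h-1})^d\Lambda_h^{d/\alpha}\le n^{d/(2\alpha^2)}m^{\kappa d/(2\alpha)}\le m.
\]
In the middle inequality we used that each factor $L_g^d$ with $g<h$, and each factor $L_g^{d/\alpha}$ with $g>h$, is at most $m^{d/(2\alpha)}$, and that at most $\kappa$ of these factors differ from $1$.
\end{proof}

\subsection{A covering of the deep prior with a relative error}

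We treat both models together. In density estimation, let $\mu$ be the Lebesgue measure, $u_f=\sqrt{p_f}$ and $u_0=\sqrt{p_0}$. In classification, let $u_f=\Psi\circ f$ and $u_0=r_0$. Throughout, $(\eps_n)$ is admissible and $n$ is large.

\begin{theorem}\label{th:cover}
For every $b\ge1$, there are a constant $C$ and sets $\mathcal N_n\subset L^2(\mu)$ with $\log|\mathcal N_n|\le Cm$ such that, for every $u_0$,
\[
\Pi\Big(f:\min_{v\in\mathcal N_n}\norm{u_f-v}_2>\tfrac1{10}\norm{u_f-u_0}_2+C\eps\Big)\le Ce^{-bm}.
\]
\end{theorem}

In this subsection, constants may depend on $b$. We first need two lemmas on the paths.

\begin{lemma}\label{lem:paths}
There is an event $\mathcal G$ with $\P(\mathcal G^c)\lesssim e^{-bm}$ such that the following hold on $\mathcal E\cap\mathcal G$. We have $\norm{Z_H}_\infty\lesssim\sqrt m$, each $Z_h$ has Lipschitz constant $\lesssim L_h$, and, whenever $\alpha_h$ is defined,
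\begin{equation}\label{eq:EQ}
E_Q(Z_{h,i})\lesssim\ell(Q)^{\alpha_h}\big(m+\log(2/\ell(Q))\big)^{1/2}\quad\text{for all cubes }Q\subset I_{d_h}.
\end{equation}
\end{lemma}

\begin{proof}
For $j\ge0$, every cube of side in $(2^{-j},2^{1-j}]$ lies in one of $O(2^{jd_h})$ fixed subcubes of $I_{d_h}$ of side at most $2^{2-j}$. Apply (G3) to the seminorms $E_Q$ of these subcubes, with $t=bm+(d_h+1)j$. A union bound gives \eqref{eq:EQ}. Applied to the $C^1$ norms for $h\ge2$, (G3) gives the bound on $Z_H$, and the Lipschitz bounds when $h=H$ or $\alpha_h=1$. If $h\in\K$ or $L_h=\infty$, there is nothing to prove.

There remains the Lipschitz bound for a component $z$ of a layer $h<H$ with $\alpha_h>1$ and $h\notin\K$. Let $\ell_0=m^{-1/(2\alpha_h)}$. Since $\norm z_\infty\le1$, it suffices to treat points with $0<|y-y'|\le\ell_0$. Take cubes $Q_0\supset\dots\supset Q_J\ni y,y'$ of sides $2^{-j}\ell_0$, with $\ell(Q_J)\le2|y-y'|$. Let $\pi_j$ be a best approximation of $z$ on $Q_j$. Then $|\pi_0|\le2$ on $Q_0$, and by \eqref{eq:EQ}, $|z-\pi_j|\lesssim2^{-j\alpha_h}\sqrt{1+j}$ on $Q_j$. A polynomial of fixed degree satisfies $\sup_Q|\nabla\pi|\lesssim\ell(Q)^{-1}\sup_Q|\pi|$. Applying this to $\pi_0$ and to the differences $\pi_j-\pi_{j-1}$ gives
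\[
\sup_{Q_J}|\nabla\pi_J|\lesssim\ell_0^{-1}\sum_{j\ge0}2^{j(1-\alpha_h)}\sqrt{1+j}\lesssim\ell_0^{-1}.
\]
As $|z-\pi_J|\lesssim2^{-J}\lesssim|y-y'|/\ell_0$ on $Q_J$, we get $|z(y)-z(y')|\lesssim|y-y'|/\ell_0$.
\end{proof}

We next introduce a finite family of \emph{links} $G$, each with a weight $W$. In classification, the only link is $G=\Psi$, with $W=1$. In density estimation, the links are $G(t)=e^{(t-c)/2}$ for $c\in\eps\mathbb Z$ with $|c|\le C\sqrt m$, and $W=G$. There are $O(\sqrt n)$ links. For each $j\ge1$ we have $|G^{(j)}(t')|\lesssim W(t)$ and $W(t')\lesssim W(t)$ when $|t-t'|\le1$. On $\mathcal E\cap\mathcal G$, some link satisfies
\begin{equation}\label{eq:link}
\norm{G\circ f-u_f}_2\lesssim\eps,\qquad\norm{W\circ f}_2\lesssim1.
\end{equation}
In density estimation, it suffices to take $c$ within $\eps$ of $\log\int e^f$. We also note from the definitions that
\begin{equation}\label{eq:delta}
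\delta_{h-1}L_h\le\delta_h,\qquad\delta_h\Lambda_h\le\delta_H\to0.
\end{equation}
Write $V_h=Z_H\circ\dots\circ Z_{h+1}$, with $V_H$ the identity of $\R$.

\begin{lemma}\label{lem:outer}
There is a fixed degree $q_*$ such that the following holds on $\mathcal E\cap\mathcal G$. Let $G$ be a link, $Q$ a cube of side at most $6\delta_h$ in the domain of $V_h$, and $y\in Q$. Then $G\circ V_h$ is within $C\eps W(V_h(y))$ of a polynomial of degree at most $q_*$, uniformly on $Q$.
\end{lemma}

\begin{proof}
If $\delta_h=\theta_h$, then $V_h$ oscillates by $O(\eps)$ on $Q$, and a constant polynomial suffices. Assume that $\delta_h=\sigma_h\ge\theta_h$. For $h<g\le H+1$, put $t_g=\sigma_hL_{h+1}\cdots L_{g-1}$, so that $\theta_{g-1}\le t_g\le\sigma_{g-1}$.

For $h<g\le H$, the image of $Q$ under $Z_{g-1}\circ\dots\circ Z_{h+1}$ lies in a cube $Q_g\subset I_{d_g}$ of side comparable to $t_g$. We have $\log(2/t_g)\lesssim\log n\lesssim m$. So \eqref{eq:EQ} gives a polynomial map $\pi_g$ of fixed degree such that, on $Q_g$,
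\[
|Z_g-\pi_g|\lesssim\sigma_{g-1}^{\alpha_g}\sqrt m\le\frac{\sqrt m}{\sqrt n\,\Lambda_g}=\theta_g\le L_gt_g.
\]
Thus $\pi_g$ oscillates by $O(L_gt_g)$ on $Q_g$, and so it has Lipschitz constant $O(L_g)$ on any fixed dilate of $Q_g$. By induction on $g$,
\[
|\pi_g\circ\dots\circ\pi_{h+1}-Z_g\circ\dots\circ Z_{h+1}|\lesssim\theta_g\quad\text{on }Q.
\]
Indeed, the previous error is $O(\theta_{g-1})=O(t_g)$, which keeps the argument of $\pi_g$ in a fixed dilate of $Q_g$, and $L_g\theta_{g-1}=\theta_g$.

So $V_h$ is within $O(\eps)$ of a polynomial $\pi$ on $Q$, and both stay within $O(t_{H+1})=O(n^{-s})$ of $V_h(y)$. Compose $\pi$ with the Taylor polynomial of $G$ at $V_h(y)$ of degree $\lceil1/s\rceil$. The error is at most $C(\eps+n^{-1})W(V_h(y))$, and $n^{-1}\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cover}]
Number the components $(h,i)$ from $1$ to $k_*$ in lexicographic order. Fix $\eta>0$ with $(1+\eta)^{k_*}\le11/10$. We replace the components one after the other by members of deterministic finite sets $\mathcal A_1,\dots,\mathcal A_{k_*}$. For a component of layer $h$, let $U=[-1,1]$ if $h<H$, and $U=\R$ if $h=H$.

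\emph{Construction of the sets.} Suppose that $\mathcal A_1,\dots,\mathcal A_{k-1}$ have been constructed, each of cardinality $e^{O(m)}$, and let $(h,i)$ be the $k$-th component.

If layer $h$ satisfies (a), apply Lemma \ref{lem:cover} and project the values onto $U$. This gives a set $\mathcal A_k$ of cardinality $e^{O(m)}$. Outside an event of probability $e^{-bm}$, it contains a function uniformly within $3\theta_h$ of $Z_{h,i}$, provided $Z_{h,i}$ is $U$-valued.

Otherwise, layer $h$ satisfies (b). Consider a pair made of a link $G$ and an element of $\mathcal A_1\times\dots\times\mathcal A_{k-1}$, whose entries we denote by $z_{g,j}$. The number $N$ of pairs is $e^{O(m)}$. For each pair, let $T=z_{h-1}\circ\dots\circ z_1$ (the identity if $h=1$) and
\[
F(x,u)=G\circ V_h\big(z_{h,1}(Tx),\dots,z_{h,i-1}(Tx),\,u,\,Z_{h,i+1}(Tx),\dots,Z_{h,d_{h+1}}(Tx)\big)-u_0(x).
\]
This is defined when the components after $(h,i)$ satisfy their constraints, and it is independent of $Z_{h,i}$. Let
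\[
m'=bm+\log N+C_1N_h\lesssim m,
\]
with $C_1$ specified below. Let $\mathcal A_k$ be the set $\mathcal D_{m'}$ of Lemma \ref{lem:local} for $Z_{h,i}$, $\eta$ and $q_*$. It is deterministic, because it does not depend on $F$. Conditionally on the later components, apply that lemma with $\delta=\delta_h$ to every pair for which there is a tree with
\begin{equation}\label{eq:tree}
|\T_0|\le m',\qquad e_{\T_0}\circ T\le\delta_h.
\end{equation}
The union of the exceptional events has probability at most $Ne^{-m'}\le e^{-bm}$.

\emph{The replacements.} We work on $\mathcal E\cap\mathcal G$, outside all the exceptional events, with a link satisfying \eqref{eq:link}. Let $f_{(k)}$ be the composition after $k$ replacements, with $f_{(0)}=f$, and let $R_k=G\circ f_{(k)}-u_0$. We show by induction that the $k$-th replacement can be chosen so that it changes the output of its layer $h$ by at most $3\delta_h$, for every $x\in I_d$, and so that
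\begin{equation}\label{eq:step}
\norm{R_k-R_{k-1}}_2\le\eta\norm{R_{k-1}}_2+C\eps.
\end{equation}
When a component is replaced, the layers above it are still the original ones. So the induction hypothesis, Lemma \ref{lem:paths} and \eqref{eq:delta} give $\norm{f_{(k-1)}-f}_\infty\lesssim\delta_H$, and hence $\norm{W\circ f_{(k-1)}}_2\lesssim1$. For $h\ge2$, they also give
\begin{equation}\label{eq:T}
\norm{T-Z_{h-1}\circ\dots\circ Z_1}_\infty\lesssim\delta_{h-1}\le\delta_h\le\delta_h^{1/\alpha_h}.
\end{equation}

In case (a), the replacement changes the composition by $O(\theta_h\Lambda_h)=O(\eps)$ uniformly, and \eqref{eq:step} follows.

In case (b), we first check \eqref{eq:tree}. Let $\T_0$ consist of the dyadic cubes that meet $T(I_d)$ and have side larger than $\delta_h^{1/\alpha_h}/2$. Then $e_{\T_0}\circ T\le\delta_h$. The number of its cubes of side $\ell$ is $O(\ell^{-d_h})$. It is also $O((L_1\cdots L_{h-1}/\ell)^d)$, since by \eqref{eq:T} the set $T(I_d)$ lies within $O(\ell)$ of the image of $I_d$ under a map of Lipschitz constant $O(L_1\cdots L_{h-1})$. Summing over $\ell$ gives $|\T_0|\le C_1N_h$. This fixes $C_1$, which depends only on the architecture and on the constants of Lemma \ref{lem:paths}.

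The conclusion of Lemma \ref{lem:local} is therefore available. We have $F[Z_{h,i}]=R_{k-1}$, and Lemma \ref{lem:outer} gives $\omega[Z_{h,i}]\lesssim\eps\,W\circ f_{(k-1)}$. This proves \eqref{eq:step} and completes the induction.

Iterating \eqref{eq:step} yields $\norm{R_{k_*}-R_0}_2\le\norm{R_0}_2/10+C\eps$. Let $\mathcal N_n$ be the set of all functions $G\circ z_H\circ\dots\circ z_1$, where $G$ is a link and the components belong to the sets $\mathcal A_k$. The theorem follows from \eqref{eq:link}, after dividing the exceptional probability by $\P(\mathcal E)$.
\end{proof}

\subsection{Proofs of Theorems \ref{th:density}, \ref{th:iff} and \ref{th:classif}}

Let $\mathcal L_n(f)$ be the product of $p_f/p_0$ over the observations, and let $D_n=\int\mathcal L_n\,d\Pi$.

\begin{proof}[Proof of Theorems \ref{th:density} and \ref{th:classif}]
Let $B=\{f:\chi(p_0,p_f)\le A\eps\}$. For $f\in B$, we have $\E_0[1/\mathcal L_n(f)]=(1+\chi^2(p_0,p_f))^n\le e^{A^2m}$. Jensen's inequality gives $\E_0[1/D_n]\le e^{A^2m}/\Pi(B)$. With $b=A^2+A+2$, it follows that $D_n\ge e^{-(b-1)m}$ with probability at least $1-e^{-m}$.

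Apply Theorem \ref{th:cover} with this $b$, and take $M\ge90C$. Write $\Delta_f=\norm{u_f-u_0}_2$. Up to a set of prior mass $Ce^{-bm}$, the set $\{\Delta_f>M\eps\}$ is covered by the sets
\[
B_v=\{f:\Delta_f>M\eps,\ \norm{u_f-v}_2\le\Delta_f/9\},\qquad v\in\mathcal N_n.
\]
For $f\in B_v$, we have $\frac89\Delta_f\le\norm{v-u_0}_2\le\frac{10}9\Delta_f$. If $B_v$ is nonempty, fix $f'\in B_v$. Every $f\in B_v$ then satisfies
\[
\norm{u_f-u_{f'}}_2\le\tfrac14\norm{v-u_0}_2\le\tfrac12\Delta_{f'}.
\]
In both models, the $L^2(\mu)$ distance between the functions $u$ is at most the Hellinger distance, and its balls are convex sets of densities. So the densities $p_f$, $f\in B_v$, lie in a convex set at Hellinger distance at least $M\eps/2$ from $p_0$.

By the theorem of Le Cam and Birg\'e \cite[Appendix D]{GV17}, a convex set at Hellinger distance at least $t$ from $p_0$ can be tested against $p_0$ with both errors at most $e^{-nt^2/2}$. Let $\phi$ be the maximum of these tests over $v$. Using $\E_0[\mathcal L_n(f)(1-\phi)]\le\E_f[1-\phi]$, we obtain
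\[
\E_0\Pi_n(\Delta_f>M\eps)\le e^{-m}+|\mathcal N_n|e^{-M^2m/8}+e^{(b-1)m}\big(Ce^{-bm}+e^{-M^2m/8}\big).
\]
This is $O(e^{-m})$ for $M$ large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:iff}]
Here $m=n^{1-2\gamma}$. The condition on $\psi_{p_0}$ gives $\psi_{p_0}(n^{-\gamma})\lesssim m$, so its sufficiency follows from Theorem \ref{th:density} and $\Hel^2\le2$.

Conversely, assume the risk bound. Since $H\in\K$, the oscillation of $f$ is bounded by a constant, so $p_f$ is uniformly bounded above and away from zero. Hence $\mathrm{KL}(p_0,p_f)\le\chi^2(p_0,p_f)\lesssim\Hel^2(p_0,p_f)$, where $\mathrm{KL}$ is the Kullback--Leibler divergence. We use the chain rule as in \cite{YB99}, and then convexity:
\[
-\E_0\log D_n=\sum_{k=0}^{n-1}\E_0\,\mathrm{KL}\Big(p_0,\int p_f\,d\Pi_k(f)\Big)\lesssim1+\sum_{k=1}^{n-1}k^{-2\gamma}\lesssim m.
\]
Also $\E_0(\log D_n)_+\le\E_0D_n\le1$. By Markov's inequality, $D_n\ge e^{-Cm}$ with probability at least $3/4$. For $M$ large, the risk bound shows that $B=\{f:\chi(p_0,p_f)\le Mn^{-\gamma}\}$ satisfies $\Pi_n(B)\ge1/2$ with probability at least $3/4$. Therefore
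\[
\Pi(B)\ge\E_0\int_B\mathcal L_n\,d\Pi=\E_0[D_n\Pi_n(B)]\ge e^{-Cm}/4.
\]
So $\psi_{p_0}(Mn^{-\gamma})\lesssim n^{1-2\gamma}$ for all $n$, and the monotonicity of $\psi_{p_0}$ gives the claim.
\end{proof}

\subsection{Proofs of Theorems \ref{th:latent} and \ref{th:adapt}}

In each case it suffices to check admissibility and the bound $\Pi(\norm{f-f_0}_\infty\le C\eps)\ge e^{-Cm}$. We use three standard facts.

First, a Mat\'ern process of smoothness $\alpha$ on $I_D$ satisfies $-\log\P(\norm Z_\infty\le r)\lesssim r^{-D/\alpha}$ for $r\le1$ \cite[Lemma 3]{VZ11}. Its restriction to a coordinate subspace is a multiple of a Mat\'ern process of the same smoothness, as one sees by integrating the spectral density.

Second, a function $g$ in a ball of $C^\beta(I_k)$ has a compactly supported extension with a Littlewood--Paley decomposition $\sum_{j\ge0}g_j$. Here $g_j$ has frequencies $O(2^j)$ and $\norm{g_j}_\infty+\norm{g_j}_{L^2(\R^k)}\lesssim2^{-j\beta}$. The \emph{truncation} $\sum_{j\le J}g_j$ is uniformly within $O(2^{-J\beta})$ of $g$. For $t>\beta$, its $H^t$ norm is $O(2^{J(t-\beta)})$.

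Third, if $\zeta_1,\dots,\zeta_H$ are composable maps between the same cubes as the layers, a telescoping sum gives, on $\mathcal E$,
\begin{equation}\label{eq:tele}
\norm{f-\zeta_H\circ\dots\circ\zeta_1}_\infty\le\sum_{h=1}^H\norm{(Z_h-\zeta_h)\circ\zeta_{h-1}\circ\dots\circ\zeta_1}_\infty\prod_{g>h}\mathrm{Lip}(Z_g).
\end{equation}
We fix a smooth compactly supported function $\vartheta$ on $\R$, with $|\vartheta|\le3/4$ and $\vartheta(t)=t$ for $|t|\le1/2$.

\begin{proof}[Proof of Theorem \ref{th:latent}]
We have $\eps^{-d/\alpha_1}\le m$, $\eps^{-k/\beta}\le m$ and $m\ge n^{1/(2\beta+1)}$. If $H=2$ and $\K=\{2\}$, the first layer satisfies (a), and the second satisfies (b) for small $s$. In the other case $\beta\ge d$, so $\beta(2\beta-\kappa d)\ge\beta(2d+1)\ge d(2\beta+1)$, and Proposition \ref{prop:adm} applies with $\alpha=\beta$.

Write $f_0=g\circ v=\zeta_H\circ\dots\circ\zeta_1$, where
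\[
\zeta_1=(v,0),\qquad\zeta_h(y)=(\vartheta(y_1),\dots,\vartheta(y_k),0)\quad(1<h<H),\qquad\zeta_H(y)=g(y_1,\dots,y_k).
\]
For $h\ge2$, the input of $\zeta_h$ in this composition lies in $M_h=I_k\times\{0\}$. We choose centers $z_h$ in the RKHSs. Let $z_1$ be a truncation of $\zeta_1$ with uniform error at most $\eps$. Its components have squared norm $O(\eps^{-d/\alpha_1})$. For $1<h<H$, let $z_h=\zeta_h$, whose components have bounded norm. For the last layer, take a Schwartz function $w$ on $\R^{d_H-k}$ with compactly supported Fourier transform and $w(0)=1$ (and $w=1$ if $d_H=k$). Set
\[
z_H(y,y')=\sum_{j\le J}g_j(y)\,w(2^jy'),\qquad2^{-J\beta}\asymp\eps.
\]
This is within $O(\eps)$ of $\zeta_H$ on $M_H$. By Bernstein's inequality, its gradient is at most $C\sum_j2^{j(1-\beta)}\lesssim1$. The $j$-th term has frequencies $O(2^j)$ and $L^2$ norm $O(2^{-j\beta-j(d_H-k)/2})$, so its norm in $H^{\beta+d_H/2}$ is $O(2^{jk/2})$. Hence the squared RKHS norm of $z_H$ is $O(\eps^{-k/\beta})$.

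Consider the event that $\norm{Z_1-z_1}_\infty\le\eps$ and that, for $h\ge2$ and all $i$,
\[
\sup_{M_h}|Z_{h,i}-z_{h,i}|\le\eps,\qquad\norm{Z_{h,i}-z_{h,i}}_{C^1}\le1/4.
\]
By independence, (G1) and (G2), its probability is at least $\exp(-C\eps^{-d/\alpha_1}-C\eps^{-k/\beta})\ge e^{-2Cm}$. For large $n$, it is contained in $\mathcal E$ if the $K_{h,i,j}$ exceed a constant that depends only on $R$, $\beta$ and the dimensions. On this event the layers $h\ge2$ have bounded Lipschitz constants, so \eqref{eq:tele} gives $\norm{f-f_0}_\infty\lesssim\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:adapt}]
Here $m=n^{d/(2\beta+d)}\ge n^{1/\alpha'}$ and $\eps=m^{-\beta/d}$. Also $\Lambda_1=m^\lambda$, where $\lambda=(\alpha-\beta_-)/d<\alpha/d$. For $2\le h\le H$, we have
\[
\Lambda_{h-1}\Lambda_h^{-1/\alpha'}=L_h\Lambda_h^{1-1/\alpha'}\ge\sqrt m\ge n^{1/(2\alpha')},
\]
because $L_H=\sqrt m$, while $L_h=m^{1/(2\alpha')}$ and $\Lambda_h\ge\sqrt m$ for $h<H$. By descending induction, $\sigma_h=n^{-s}/\Lambda_h$. Since $d_h/\alpha_h\le d/\alpha$ for all $h$, we get $N_h\le(n^sm^\lambda)^{d/\alpha}\le m$ for small $s$. So the rate is admissible.

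Let $\norm{f_0}_{C^\beta}\le R$ and $B=m^{(\alpha-\beta)/d}$. As $1\le B\le\Lambda_1$, we can write $B=B_2\cdots B_H$ with $1\le B_h\le L_h$. Then $f_0=\zeta_H\circ\dots\circ\zeta_1$, where
\[
\zeta_1=\frac{f_0}{2RB},\qquad\zeta_h(t)=\vartheta(B_ht)\quad(1<h<H),\qquad\zeta_H(t)=2RB_Ht.
\]
For $h\ge2$, put $z_h=\zeta_h$. Its RKHS norm is $O(B_h^{\alpha'})$ if $h<H$ and $O(B_H)$ if $h=H$, which is $O(\sqrt m)$ in both cases. Let $z_1$ be the truncation of $\zeta_1$ with $2^J\asymp m^{1/d}$, and let $r=\eps/B=m^{-\alpha/d}$. Then $\norm{z_1-\zeta_1}_\infty\lesssim r$, and the RKHS norm of $z_1$ is $O(2^{J(\alpha+d/2-\beta)}/B)=O(\sqrt m)$.

Consider the event that $\norm{Z_h-z_h}_\infty\le r$ for all $h$ and $\norm{Z_h'-z_h'}_\infty\le1$ for $h\ge2$. Since $r^{-d_h/\alpha_h}\le m$, independence, (G1) and (G2) show that it has probability at least $e^{-Cm}$. For large $n$ it is contained in $\mathcal E$. On this event $\mathrm{Lip}(Z_h)\lesssim B_h$ for $h\ge2$, and \eqref{eq:tele} gives $\norm{f-f_0}_\infty\lesssim Br=\eps$.
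\end{proof}

\end{document}
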